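\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\Eop}{\operatorname{E}}
\newcommand{\Pop}{\operatorname{P}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\spn}{\operatorname{sp}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title[Limit Laws in Ergodic Zero-sum Stochastic Games]{Limit Laws for the Total Reward in Ergodic Zero-sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the fluctuations of the total reward $R_n$ in two-person zero-sum stochastic games with bounded reward, when the players compete for the probability that $R_n$ reaches a threshold. The game either has Borel state and action spaces and satisfies continuity, compactness, Lyapunov and local minorization conditions, or it is finite and has no disjoint dominions. Let $\phi(\gamma)$ be the long-run risk-sensitive value and $v=\phi(0)$. For a scale $a_n$ which is regularly varying with index $H\in(0,1)$, the values of the threshold games for $(R_n-nv)/a_n$ converge to the tail of a probability law if and only if both sequences $n(\phi(\pm1/a_n)-v)/a_n$ converge. The non-degenerate limits are exactly the two-piece exponential power laws with exponent $1/(1-H)\in(1,2]$. If in the Borel case the transition law is continuous in the actions in total variation, we obtain a central limit theorem with two variances, which may vanish. In a finite unichain game the fluctuations are either bounded or of order $n^{1/(k+1)}$ for an integer $k\ge1$, with limit exponent $1+1/k$. Every $k$ occurs already in a repeated matrix game.
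\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Risk-sensitive stochastic games, ergodic reward, central limit theorem, non-Gaussian limit laws, Poisson equation, viscosity solution.}

\section{Introduction}\label{sec:intro}\noindent
This paper studies the fluctuations of the total reward $R_n$ in a two-person zero-sum stochastic game with $n$ stages. In an ergodic game the value of the expected reward is about $nv$ for a constant $v$. We ask for the next order. Suppose player 1 maximizes and player 2 minimizes the probability that $R_n\ge nv+za_n$. For which scales $a_n$ does the value of this game have a non-trivial limit, and what is the limit? The answer can be read off from the {\em risk-sensitive} game, in which the reward is evaluated by the certainty equivalent
$$\rho_\gamma(X)=\frac1\gamma\ln \Eop e^{\gamma X},\quad\gamma\ne0,\qquad \rho_0(X)=\Eop X.$$
Let $\phi(\gamma)$ be its long-run value per stage. For a single bounded random variable the slope of $\rho_\gamma(X)$ at $\gamma=0$ is half the variance, and if it vanishes then $X$ is constant. In a game the players decide how much risk is produced. Then $\phi$ may have a kink at $0$, and both one-sided derivatives may vanish although $\phi$ is not constant near $0$. It turns out that the leading term of $\phi(\gamma)-v$ determines both the scale and the shape of the fluctuations, and that the shape need not be Gaussian.

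The first-order theory of finite games is due to \cite{bk76,mn81}, and rewards which can be guaranteed with high probability in repeated games are studied in \cite{dga15}. The ergodic risk-sensitive game is solved for countable state spaces in \cite{bg14,ggpp23}, and for Borel spaces and small $\gamma$ by B\"auerle and Rieder \cite{br17}, whose model we use. These papers treat each $\gamma$ separately. The second-order results which we know concern one controller and the scale $\sqrt n$. Asymptotic normality of the reward in controlled Markov chains goes back to \cite{ma74}. When the variance is controlled, the limit is described by Peng's $G$-normal distribution \cite{pe19,ro15}, and threshold probabilities are given by a two-piece normal law, see \cite{mc83,pyy18,cez23}. We are not aware of a limit theory for stochastic games, or of non-Gaussian scales in finite ergodic games.

Here we give such a theory. We assume either a Lyapunov and a local minorization condition as in \cite{hm11}, or that the game is finite and ergodic in the sense of \cite{agh20}. Let $a_n$ be regularly varying with index $H\in(0,1)$. Our main result, Theorem \ref{theo:main}, says that the values of the threshold games converge to $\Pop(Z\ge z)$ for some real random variable $Z$ if and only if the finite limits
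$$c_\pm=\pm\lim_{n\to\infty}\frac{n}{a_n}\big(\phi(\pm1/a_n)-v\big)$$
exist. In this case either $Z=0$, or $H\le\frac12$ and $Z$ has a density proportional to
$$\exp\Big(-\frac1q\Big(\frac{|z|}{s_\pm}\Big)^{q}\Big)\ \text{ for }\pm z>0,\qquad q=\frac1{1-H},\quad s_\pm=\Big(\frac{c_\pm}H\Big)^H.$$
All these laws occur. The theorem also gives the limit for every bounded continuous increasing utility. In the Lyapunov case, under continuity in total variation, the criterion always holds for $a_n=\sqrt n$, and $s_\pm^2$ are the values of two auxiliary games (Theorem \ref{theo:clt}). For finite ergodic games the classification is complete: the fluctuations are bounded or of order $n^H$ with a rational $H\le\frac12$. For finite unichain games $H$ must be one of $\frac12,\frac13,\frac14,\ldots$ (Theorem \ref{theo:finite}). For instance, there is a matrix game whose total reward fluctuates on the scale $n^{1/3}$, with limit density proportional to $\exp(-|z|^{3/2})$.

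Since the value is not linear in the payoff, the exponential transform cannot be inverted as in classical probability. We use instead that a smooth increasing utility agrees to second order with an exponential one, whose parameter is the local risk coefficient of Pratt \cite{pr64}. So the risk-sensitive games supply exact solutions of the Shapley equation which touch the value function at a prescribed point. This is combined with the method of relaxed limits \cite{bs91} and perturbed test functions \cite{ev89}. The converse follows from a scaling argument.

The paper is arranged as follows. Section \ref{sec:model} describes the model and the notion of convergence. Section \ref{sec:erg} contains estimates for the ergodic risk-sensitive game which are uniform in $\gamma$. In Section \ref{sec:resc} we prove the main theorem, and in Section \ref{sec:var} the central limit theorem. Finally Section \ref{sec:fin} treats finite games and presents examples.

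\section{Model Formulation}\label{sec:model}\noindent
The state space $\EE$ and the action spaces $\bA,\bB$ are Borel spaces. In state $x$ the players simultaneously choose $a\in\bA_x$ and $b\in\bB_x$. Player 1 receives $r(x,a,b)$, where $0\le r\le\bar r$ and $\bar r>0$, and the next state has law $Q(\cdot|x,a,b)$. The following assumptions from \cite{br17} are in force throughout.
\begin{enumerate}
\item[(A1)] $\bA_x$ and $\bB_x$ are non-empty and compact.
\item[(A2)] $x\mapsto\bA_x$ and $x\mapsto\bB_x$ are upper and lower semicontinuous.
\item[(A3)] $r$ is continuous.
\item[(A4)] $Q$ is weakly continuous.
\end{enumerate}
Policies $\pi$ and $\sigma$ of the two players are randomized and may depend on all past states and actions. We put $R_n:=\sum_{k=0}^{n-1}r(X_k,A_k,B_k)$. We write $Qf(x,a,b):=\int f(x')Q(dx'|x,a,b)$, and $\val F$ for the value in mixed actions of a continuous function $F$ on $\bA_x\times\bB_x$. The state $x_0$ is an arbitrary fixed reference state.

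Let $f:\EE\times\R\to\R$ be continuous, and bounded on $\EE\times I$ for every bounded interval $I$. Define
$$(Sf)(x,y):=\val\int f\big(x',y+r(x,a,b)\big)\,Q(dx'|x,a,b).$$
We use the usual backward induction, as in \cite[Theorem 3.2]{br17}, with the accumulated reward as a second state variable (cf.\ \cite{br14}). It shows that $Sf$ is again such a function, and that $S^nf(x,y)$ is the value of the game with payoff $\Eop_x^{\pi\sigma}f(X_n,y+R_n)$. The operator $S$ is monotone and commutes with increasing affine maps.

For a bounded continuous $f:\EE\to\R$ let
$$(U_\gamma f)(x):=\max_\mu\min_\nu\rho_\gamma\big(r(x,A,B)+f(X')\big),$$
where $(A,B)$ has law $\mu\otimes\nu$ and $X'$ has law $Q(\cdot|x,A,B)$. The functions $e_\gamma(y):=(e^{\gamma y}-1)/\gamma$ and $e_0(y):=y$ are increasing for every $\gamma$, and
\begin{equation}\label{eq:exp}
S\big[e_\gamma(y+f(x))\big]=e_\gamma\big(y+U_\gamma f(x)\big).
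\end{equation}
Hence $U_\gamma^nf(x)$ is the value of the game with payoff $\rho_\gamma(R_n+f(X_n))$.

The {\em threshold game} has the upper and lower values
$$\overline p_n(x,t):=\inf_\sigma\sup_\pi\Pop_x^{\pi\sigma}(R_n\ge t),\qquad \underline p_n(x,t):=\sup_\pi\inf_\sigma\Pop_x^{\pi\sigma}(R_n\ge t).$$
We say that $(R_n-nv)/a_n$ {\em converges in value} from $x$ to a real random variable $Z$, or to its law, if
$$\lim_{n\to\infty}\overline p_n(x,nv+za_n)=\lim_{n\to\infty}\underline p_n(x,nv+za_n)=\Pop(Z\ge z)$$
whenever $\Pop(Z=z)=0$. Without players this is convergence in distribution. In a game the policies may depend on the threshold.

For $q>1$ and $s_+,s_-\ge0$, the {\em two-piece exponential power law} $\cE(q,s_+,s_-)$ has the density
$$\frac{1}{(s_++s_-)\,q^{1/q}\,\Gamma(1+1/q)}\exp\Big(-\frac1q\Big(\frac{|z|}{s_\pm}\Big)^q\Big),\qquad\pm z>0.$$
A half-line with $s_\pm=0$ carries no mass, and $\cE(q,0,0)$ is the point mass at $0$. For fixed $q$ the law determines $s_+$ and $s_-$.

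\section{Ergodic Game}\label{sec:erg}\noindent
We work under one of two {\em ergodicity conditions}. Condition (E) consists of:
\begin{description}
\item[(E1)] {\em There are a measurable $W:\EE\to[0,\infty)$, $K>0$ and $\varrho\in(0,1)$ such that $QW(x,a,b)\le\varrho W(x)+K$ for all admissible $(x,a,b)$.}
\item[(E2)] {\em There are a probability measure $\lambda$, $\varepsilon_0\in(0,1)$ and $\bar W>\frac{2K}{1-\varrho}$ such that $Q(\cdot|x,a,b)\ge\varepsilon_0\lambda$ whenever $W(x)\le\bar W$.}
\end{description}
These are the conditions of \cite{hm11}, uniformly in the actions. In contrast to \cite{br17} they involve neither tilted kernels nor exponential moments of $W$.

A non-empty set $I\subset\EE$ is a {\em dominion} of player 1 if for each $x\in I$ there is an $a\in\bA_x$ with $Q(I|x,a,b)=1$ for all $b\in\bB_x$. Dominions of player 2 are defined analogously. The second condition is taken from \cite{agh20}:
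\begin{description}
\item[(D)] {\em $\EE,\bA,\bB$ are finite, and every dominion of player 1 meets every dominion of player 2.}
\end{description}

Under (E) we put $w:=2+\beta W$ with a small $\beta>0$, and under (D) we put $w\equiv2$. Let $\ell:=\ln w$. In both cases there are $\varrho<1$ and $K'$ with
\begin{equation}\label{eq:drift}
Qw(x,a,b)\le\varrho w(x)+K'.
\end{equation}
From now on $C$ denotes constants which may change from line to line and do not depend on $n$, $x$ or $\gamma$. Part b) of the next lemma is the estimate of \cite[Theorem 3.1]{hm11}, and part a) is a multiplicative version of it.

\begin{lemma}\label{lem:two}
Assume (E). If $\beta$ is small, there are $\eta>0$ and $\kappa<1$ such that for all admissible $(x,a,b)$, $(x',a',b')$ and all measurable $f$:
\begin{itemize}
\item[a)] If $|f|\le\ell$, then $\ln Qe^f(x,a,b)+\ln Qe^{-f}(x',a',b')\le\ell(x)+\ell(x')-\eta$.
\item[b)] If $|f|\le w$, then $Qf(x,a,b)-Qf(x',a',b')\le\kappa\,(w(x)+w(x'))$.
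\end{itemize}
\end{lemma}

\begin{proof}
a) We have $Qw/w\le(2+\beta K+\beta\varrho W)/(2+\beta W)$, and the right-hand side decreases in $W$. Let $k_0=1+\beta K/2$ be its value at $W=0$ and $k_1$ its value at $W=\bar W$. Put $k_2:=k_0-\varepsilon_0/(4+2\beta\bar W)$. As $\beta\downarrow0$,
$$k_0k_1=1-\tfrac\beta2\big((1-\varrho)\bar W-2K\big)+O(\beta^2),\qquad k_0k_2\to1-\varepsilon_0/4.$$
So both products are at most some $e^{-\eta}<1$ when $\beta$ is small. Since $e^{\pm f}\le w$, the claim follows if $W(x)>\bar W$ or $W(x')>\bar W$. Otherwise we may assume by symmetry that $\lambda(f\le0)\ge\frac12$. On $\{f\le0\}$ we have $w-e^f\ge1$, so (E2) gives $Q(w-e^f)(x,a,b)\ge\varepsilon_0/2$. Thus $Qe^f(x,a,b)\le k_2w(x)$, while $Qe^{-f}(x',a',b')\le k_0w(x')$.

b) Let $\Sigma:=W(x)+W(x')$, so that $w(x)+w(x')=4+\beta\Sigma$. The left-hand side is at most $4+2\beta K+\beta\varrho\Sigma$, which suffices for $\Sigma\ge\bar W$. For $\Sigma<\bar W$ we subtract $\varepsilon_0\lambda$ from both measures. This lowers the bound by $4\varepsilon_0$, which suffices if $\beta K<2\varepsilon_0$.
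\end{proof}

We fix such a $\beta$. The next theorem collects what we need about the risk-sensitive game.

\begin{theorem}\label{theo:erg}
Assume (E) or (D). There are $\gamma_0>0$ and a non-decreasing function $\phi$ on $[-\gamma_0,\gamma_0]$ with the following properties, where $v:=\phi(0)$ and $|\gamma|\le\gamma_0$.
\begin{itemize}
\item[a)] The functions $h_n^\gamma:=U_\gamma^n0-n\phi(\gamma)$ satisfy $|h_n^\gamma|\le C\ell$.
\item[b)] It holds that $|U_\gamma h_n^\gamma-U_0h_n^\gamma|\le C|\gamma|w$ and $|\phi(\gamma)-v|\le C|\gamma|$.
\item[c)] If $u:\R\to[0,1]$ is non-decreasing with Lipschitz constant $L$, then for all $n,x,x',y$
$$|S^nu(x,y)-S^nu(x',y)|\le CL\,(\ell(x)+\ell(x')).$$
\end{itemize}
\end{theorem}

\begin{proof}
Let $[f]:=\sup_{x,x'}\frac{f(x)-f(x')}{\ell(x)+\ell(x')}$. Then $[f]\le M$ if and only if $|f-d|\le M\ell$ for some constant $d$. We first prove c), together with a bound $[U_\gamma^n0]\le M$ for small $|\gamma|$. Note that $f_n:=S^nu$ is non-decreasing and $L$-Lipschitz in $y$.

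Assume (E), and let $M:=\bar r/\eta$ and $|\gamma|\le1/M$. Then $\rho_{-1/M}\le\rho_\gamma\le\rho_{1/M}$. If $|f|\le M\ell$, Lemma \ref{lem:two} a) for $f/M$ yields
$$U_\gamma f(x)-U_\gamma f(x')\le\bar r+M(\ell(x)+\ell(x')-\eta)=M(\ell(x)+\ell(x')).$$
Hence $[U_\gamma^n0]\le M$ by induction. Likewise, if $[f_n(\cdot,y)]\le LM$, then
\begin{align*}
f_{n+1}(x,y)-f_{n+1}(x',y)&\le L\bar r+\sup_{a,b}Q[f_n(\cdot,y)](x,a,b)-\inf_{a,b}Q[f_n(\cdot,y)](x',a,b)\\
&\le LM(\ell(x)+\ell(x'))
\end{align*}
by Jensen's inequality and the same lemma. This proves c).

Assume (D), and let $Tf:=\val Qf$ and $\spn f:=\max f-\min f$. If $Tf=f$, then the maximizers of $f$ form a dominion of player 1 and the minimizers form a dominion of player 2. So $f$ is constant. By compactness and homogeneity we get $\spn f\le C_0\|Tf-f\|_\infty$ for all $f$ (cf.\ \cite{agh20}). Both $f_{n+1}-f_n$ and $f_{n+1}-Tf_n$ take values in $[0,L\bar r]$, which gives c). Now let $g_n:=U_\gamma^n0$. We have $0\le g_{n+1}-g_n\le\bar r$, so Hoeffding's lemma gives
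$$\|Tg_n-g_n\|_\infty\le\bar r+|\gamma|(\spn g_n)^2/8.$$
Let $M':=2C_0\bar r$ and $|\gamma|\le8\bar r/(M'+\bar r)^2$. If $\spn g_{n-1}\le M'$, then $\spn g_n\le M'+\bar r$, and the last two estimates improve this to $\spn g_n\le M'$. So $[U_\gamma^n0]$ is again bounded by some $M$.

a) We claim that for small $|\gamma|$
\begin{equation}\label{eq:terminal}
|U_\gamma^nf-U_\gamma^n0|\le C\ell\quad\text{for all bounded continuous $f$ with }|f|\le M\ell.
\end{equation}
This is clear under (D). Under (E) fix $\pi,\sigma,x$. Let $\tilde\Eop_n$ be the expectation with density proportional to $e^{\gamma R_n}$, and put $m_n:=\tilde\Eop_nw(X_n)$. By \eqref{eq:drift} we have $m_n\le e^{|\gamma|\bar r}(\varrho m_{n-1}+K')$. So $m_n\le Cw(x)$ if $e^{\gamma_0\bar r}\varrho<1$. The difference $\rho_\gamma(R_n+f(X_n))-\rho_\gamma(R_n)$ is the certainty equivalent of $f(X_n)$ under $\tilde\Eop_n$. Since $|\gamma|\le1/M$, its modulus is at most $M\ln m_n$. This proves \eqref{eq:terminal}.

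Choose constants $d_n$ with $|U_\gamma^n0-d_n|\le M\ell$. Applying \eqref{eq:terminal} at $x_0$ to $f=U_\gamma^m0-d_m$, we obtain $|d_{n+m}-d_n-d_m|\le C$. By Fekete's lemma $\phi(\gamma):=\lim d_n/n$ exists and $|d_n-n\phi(\gamma)|\le C$. The function $\phi$ is non-decreasing because $\rho_\gamma$ is.

b) Jensen's inequality and $\ln t\le t-1$ imply $|\rho_\gamma(Y)-\Eop Y|\le\frac{|\gamma|}2\Eop[Y^2e^{|\gamma Y|}]$. For $Y=r+h_n^\gamma(X')$ and small $\gamma_0$ we have $Y^2e^{|\gamma Y|}\le Cw(X')$ by a). This gives the first inequality, that is, $|U_0h_n^\gamma-h_{n+1}^\gamma-\phi(\gamma)|\le C|\gamma|w$. Iterating with \eqref{eq:drift} yields $|U_0^n0-h_n^\gamma-n\phi(\gamma)|\le Cn|\gamma|w$. Now evaluate at $x_0$, divide by $n$ and let $n\to\infty$.
\end{proof}

Thus $\phi(\gamma)=\lim_n\frac1nU_\gamma^n0(x)$ for every $x$. Under the assumptions of \cite[Theorem 5.7]{br17} this is the value of the ergodic game found there.

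\section{Rescaled Game}\label{sec:resc}\noindent
In this section we assume (E) or (D). Let $a_n>0$ be {\em regularly varying} with index $H\in(0,1)$, that is, $a_{\lfloor tn\rfloor}/a_n\to t^H$ for all $t>0$. The convergence is then locally uniform in $t$, and $a_n\ge n^{H/2}$ for large $n$ (see \cite{bgt87}). We set
$$\alpha:=\frac{1-H}H,\qquad q:=\frac1{1-H},\qquad\Phi_n(\theta):=\frac n{a_n}\big(\phi(\theta/a_n)-v\big).$$
For each $\theta\in\R$ the last expression is defined for large $n$. In the proofs we replace $r$ by $r-v$, so that $v=0$ and $|r|\le\bar r$.

\subsection{The limit equation}
For $c=(c_+,c_-)\in[0,\infty)^2$ let $\Phi^c(\theta):=c_+\theta^\alpha$ if $\theta\ge0$, and $\Phi^c(\theta):=-c_-|\theta|^\alpha$ if $\theta<0$. Consider
\begin{equation}\label{eq:pde}
\omega_t=\omega_z\,\Phi^c\Big(\frac{\omega_{zz}}{\omega_z}\Big),\qquad t>0,\ z\in\R.
\end{equation}
An upper semicontinuous $f:[0,\infty)\times\R\to[0,1]$ is a {\em subsolution} if $\psi_t\le\psi_z\Phi^c(\psi_{zz}/\psi_z)$ holds for every $\psi\in C^2$ at every local maximum point of $f-\psi$ with $t>0$ and $\psi_z>0$. {\em Supersolutions} are lower semicontinuous and satisfy the reverse inequality at such local minimum points. A {\em solution} is both. We call $f$ {\em proper} if $f(t,z)\to0$ as $z\to-\infty$ and $f(t,z)\to1$ as $z\to\infty$, uniformly for bounded $t$. Test functions with $\psi_z\le0$ are not needed, because the penalization in the next proof has positive slope.

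\begin{lemma}\label{lem:comp}
Let $f$ be a proper subsolution and $g$ a proper supersolution with $f(0,z)\le g(0,z')$ for all $z\le z'$. Then $f\le g$.
\end{lemma}

\begin{proof}
Suppose $f>g$ at a point with time coordinate less than $T$. Then there are $\varepsilon,m>0$ such that for every $j\in\N$ the function
$$f(t,z)-g(s,z')-\frac\varepsilon{T-t}-\varepsilon e^{j(z-z')}-j(t-s)^2,\qquad 0\le s,t<T,$$
has supremum larger than $m$. Consider the set where it is at least $m$. There $z$ is bounded below and $z'$ is bounded above, since $f$ and $g$ are proper. Moreover $z-z'\le j^{-1}\ln(1/\varepsilon)$, $|t-s|\le j^{-1/2}$ and $t\le T-\varepsilon$. So for large $j$ the supremum is attained, in a compact set which does not depend on $j$.

If $ts=0$ at the maximum for infinitely many $j$, a limit point gives $z\le z'$ with $f(0,z)-g(0,z')\ge m$, which is excluded. Hence $t,s>0$ for some large $j$. We apply the theorem on sums \cite[Theorem 3.2]{cil92} in the variables $(t,z)$ and $(s,z')$. It gives elements of the closed second order superjet of $f$ and subjet of $g$ with the same $z$-derivative $p=\varepsilon je^{j(z-z')}>0$, with time derivatives $\xi+\varepsilon(T-t)^{-2}$ and $\xi$, and with second $z$-derivatives $X\le Y$. As $\Phi^c$ is continuous and non-decreasing,
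$$\xi+\varepsilon(T-t)^{-2}\le p\Phi^c(X/p)\le p\Phi^c(Y/p)\le\xi,$$
a contradiction.
\end{proof}

For a distribution function $G$ and $t>0$ define
$$G^*(t,z):=G(zt^{-H}),\qquad G_*(t,z):=G(zt^{-H}-),$$
and put $G^*(0,z):=1_{\{z\ge0\}}$ and $G_*(0,z):=1_{\{z>0\}}$. These functions are proper, and upper and lower semicontinuous respectively. Let $G_c$ be the distribution function of $-Z$, where $Z$ has law $\cE(q,s_+,s_-)$ with $s_\pm:=(c_\pm/H)^H$.

\begin{lemma}\label{lem:expl}
A proper subsolution $f$ with $f(0,z)=0$ for $z<0$ satisfies $f(1,z)\le G_c(z)$ for all $z$. A proper supersolution $g$ with $g(0,z)=1$ for $z>0$ satisfies $g(1,z)\ge G_c(z-)$ for all $z$.
\end{lemma}

\begin{proof}
We show that $G_c^*$ is a subsolution and $(G_c)_*$ a supersolution. The claims then follow from Lemma \ref{lem:comp}, after a shift by $\delta>0$ in $z$ and letting $\delta\downarrow0$.

Let $y\ne0$ with $G_c'(y)>0$. Then $G_c''(y)/G_c'(y)=\pm|y|^{q-1}s_\pm^{-q}$ for $\mp y>0$. Since $(q-1)\alpha=1$ and $Hq\alpha=1$, we get $\Phi^c(G_c''/G_c')(y)=-Hy$. Hence for $\omega=G_c^*$ both $\omega_t/\omega_z$ and $\Phi^c(\omega_{zz}/\omega_z)$ are equal to $-Hz/t$. If $c_+c_->0$, then $G_c\in C^2$ and this also holds at $z=0$. Where $G_c$ is locally constant there is no test function with $\psi_z>0$.

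It remains to treat $z=0$ when $c_+c_-=0$. There every test function has $\psi_t=0$, so both inequalities hold if $c=(0,0)$. If $c_-=0<c_+$, the subsolution inequality holds because $\Phi^c\ge0$. Moreover $(G_c)_*=1$ on $z\ge0$, so no function with $\psi_z>0$ touches it from below. The case $c_+=0<c_-$ is symmetric.
\end{proof}

\subsection{Convergence of the values}
Let $u_n:\R\to[0,1]$ be non-decreasing with Lipschitz constant at most $\sqrt{a_n}$. Let $f_n(k,x,z)$ be the value of the game with payoff $\Eop_x^{\pi\sigma}u_n(z+R_k/a_n)$. Then $f_n(k+1,\cdot,\cdot)=S_nf_n(k,\cdot,\cdot)$, where $S_n$ is the operator $S$ for the reward $r/a_n$. Theorem \ref{theo:erg} c) gives
\begin{equation}\label{eq:state}
|f_n(k,x,z)-f_n(k,x_0,z)|\le Ca_n^{-1/2}\ell(x).
\end{equation}
For an infinite set $\cN\subset\N$ let $\overline f(t,z)$ and $\underline f(t,z)$ be the upper and the lower limit of $f_n(k,x_0,z')$ as $n\to\infty$ in $\cN$, $k/n\to t$ and $z'\to z$. These functions are upper and lower semicontinuous respectively.

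For $\theta,m\in\R$ and $\gamma=\theta/a_n$ define
$$g_n^{\theta,m}(k,x,z):=e_\theta\Big(z+\frac{h_k^\gamma(x)}{a_n}+\frac{mk}n\Big).$$
From \eqref{eq:exp} and $U_\gamma h_k^\gamma=h_{k+1}^\gamma+\phi(\gamma)$ we obtain the identity
\begin{equation}\label{eq:exact}
S_ng_n^{\theta,m}(k,\cdot,\cdot)(x,z)=g_n^{\theta,m}\Big(k+1,x,z+\frac{\Phi_n(\theta)-m}n\Big).
\end{equation}
The next lemma is the link between the risk-sensitive game and all other utilities.

\begin{lemma}\label{lem:touch}
Let $\psi\in C^2$, $t_0>0$, $\theta,m\in\R$ and $p:=\psi_z(t_0,z_0)>0$. All derivatives are taken at $(t_0,z_0)$.
\begin{itemize}
\item[a)] Suppose $\overline f-\psi$ has a local maximum at $(t_0,z_0)$, $\theta>\psi_{zz}/p$, and $\Phi_n(\theta)\le m$ for all large $n\in\cN$. Then $\psi_t\le pm$.
\item[b)] Suppose $\underline f-\psi$ has a local minimum at $(t_0,z_0)$, $\theta<\psi_{zz}/p$, and $\Phi_n(\theta)\ge m$ for all large $n\in\cN$. Then $\psi_t\ge pm$.
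\end{itemize}
\end{lemma}

\begin{proof}
We prove a). Part b) follows by reversing the inequalities and the signs of the two penalties. Let $b:=\psi_t-pm$ and $\chi(t):=b(t-t_0)+B(t-t_0)^2$, and put
$$\tilde\psi(t,z):=p\,e_\theta\big(z-z_0+m(t-t_0)\big)+\chi(t).$$
At $(t_0,z_0)$ the function $\tilde\psi-\psi$ has zero gradient and second $z$-derivative $p\theta-\psi_{zz}>0$. For large $B$ its Hessian is positive definite. So $\overline f-\tilde\psi$ has a strict maximum at $(t_0,z_0)$ on a compact neighbourhood $D\subset(0,\infty)\times\R$. Define
\begin{align*}
\psi_n(k,x,z)&:=p\,g_n^{\theta,m}(k,x,z-z_0-mt_0)+\chi(k/n),\\
F_n(k,x,z)&:=f_n(k,x,z)-\psi_n(k,x,z)-w(x)/n^2.
\end{align*}
Let $M_n$ be the supremum of $F_n$ over $x\in\EE$ and $(k/n,z)\in D$. Choose a point $(k_n,x_n,z_n)$ of this set at which $F_n\ge M_n-n^{-2}$.

By Theorem \ref{theo:erg} a) we have $|\psi_n|\le C\sqrt w$ on this set for large $n$. So $M_n$ is finite, and $F_n\to-\infty$ uniformly on $\{w>n^5\}$. On $\{w\le n^5\}$ we have $\ell\le5\ln n=o(\sqrt{a_n})$. There $\psi_n(k,x,z)-\tilde\psi(k/n,z)$ and the left-hand side of \eqref{eq:state} tend to $0$ uniformly. We pass to a subsequence of $\cN$ along which the upper limit $\overline f(t_0,z_0)$ is attained. Then $\liminf M_n\ge(\overline f-\tilde\psi)(t_0,z_0)$, and since the maximum is strict, $(k_n/n,z_n)\to(t_0,z_0)$.

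For large $n$, all $x'\in\EE$ and $|z'-z_n|\le\bar r/a_n$ it follows that
$$f_n(k_n-1,x',z')\le\psi_n(k_n-1,x',z')+w(x')/n^2+M_n.$$
We apply $S_n$ at $(x_n,z_n)$ and use \eqref{eq:exact}, $\Phi_n(\theta)\le m$ and \eqref{eq:drift}. This gives
$$f_n(k_n,x_n,z_n)\le\psi_n(k_n,x_n,z_n)-\chi\Big(\frac{k_n}n\Big)+\chi\Big(\frac{k_n-1}n\Big)+\frac{w(x_n)+K'}{n^2}+M_n.$$
Hence $-n^{-2}\le-(b+o(1))/n+K'n^{-2}$, and therefore $b\le0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{theo:main}
Assume (A1)--(A4) and either (E) or (D). Let $a_n$ be regularly varying with index $H\in(0,1)$.
\begin{itemize}
\item[a)] The following statements are equivalent.
\begin{itemize}
\item[(i)] From some initial state, $(R_n-nv)/a_n$ converges in value to some real random variable.
\item[(ii)] The limits $c_\pm:=\pm\lim_{n\to\infty}\frac n{a_n}\big(\phi(\pm1/a_n)-v\big)$ exist and are finite.
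\end{itemize}
\item[b)] If (ii) holds, then from every initial state $(R_n-nv)/a_n$ converges in value to
$$\cE\Big(\frac1{1-H},\Big(\frac{c_+}H\Big)^H,\Big(\frac{c_-}H\Big)^H\Big).$$
For $H>\frac12$, (ii) holds with $c_+=c_-=0$.
\item[c)] Suppose (ii) holds and $u$ is a continuous distribution function. Then \eqref{eq:pde} has a unique proper solution $\omega$ with $\omega(0,\cdot)=u$. For every $x$ and $z$, the value of the game with payoff $\Eop_x^{\pi\sigma}u\big(z+(R_n-nv)/a_n\big)$ converges to $\omega(1,z)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first assume (ii) and prove c) and b). Since $x_0$ is arbitrary, it suffices to consider this initial state. Let $\theta>0$ and $k=\lfloor tn\rfloor$ with $t^{-H}>\theta$. Then $\theta/a_n\le1/a_k$ for large $n$. As $\phi$ is monotone, $\limsup\Phi_n(\theta)\le c_+t^{H-1}=c_+(t^{-H})^\alpha$. The lower bound and the case $\theta<0$ are analogous. Hence $\Phi_n\to\Phi^c$ pointwise. By Lemma \ref{lem:touch} with $\cN=\N$, the function $\overline f$ is a subsolution and $\underline f$ is a supersolution.

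For $\theta>0$ and all $y,z$ we have
$$u_n(y)-e^{-\theta(z-y)}\le u_n(z)\le u_n(y)+e^{\theta(z-y)}.$$
We apply $S_n^k$, use \eqref{eq:exact} with $m=\Phi_n(\pm\theta)$, and pass to the limit. This yields
\begin{equation}\label{eq:barrier}
\begin{aligned}
\overline f(t,z)&\le\limsup_n u_n(y)+e^{\theta(z-y+t\Phi^c(\theta))},\\
\underline f(t,z)&\ge\liminf_n u_n(y)-e^{-\theta(z-y+t\Phi^c(-\theta))}.
\end{aligned}
\end{equation}

c) Let $u_n(z)$ be the average of $u$ over $[z,z+a_n^{-1/2}]$, so that $u_n\to u$ uniformly. By \eqref{eq:barrier} the functions $\overline f$ and $\underline f$ are proper. Letting $\theta\to\infty$ at $t=0$ shows that $\overline f(0,\cdot)\le u\le\underline f(0,\cdot)$. Lemma \ref{lem:comp} gives $\overline f=\underline f$, and it also gives uniqueness.

b) For the rest of the proof let $u_n(z):=\min\{1,(1+z\sqrt{a_n})^+\}$. Then
\begin{equation}\label{eq:sandwich}
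\overline p_k(x_0,-za_n)\le f_n(k,x_0,z)\le\underline p_k(x_0,-za_n-\sqrt{a_n}).
\end{equation}
By \eqref{eq:barrier} the functions $\overline f$ and $\underline f$ are proper, $\overline f(0,z)=0$ for $z<0$, and $\underline f(0,z)=1$ for $z>0$. Lemma \ref{lem:expl} gives $G_c(z-)\le\underline f(1,z)\le\overline f(1,z)\le G_c(z)$. With \eqref{eq:sandwich} this is the asserted convergence. The statement for $H>\frac12$ follows from $|\Phi_n(\pm1)|\le Cn/a_n^2$, see Theorem \ref{theo:erg} b).

a) It remains to show that (i) implies (ii). Let the convergence hold from $x_0$ with limit $Z$, and let $G$ be the distribution function of $-Z$. By \eqref{eq:sandwich} and regular variation, $G_*\le\underline f\le\overline f\le G^*$ for $t>0$ and every $\cN$. By semicontinuity, $\overline f=G^*$ and $\underline f=G_*$ for $t>0$.

By Helly's theorem, every subsequence has a further subsequence $\cN$ along which $\Phi_n$ converges pointwise to a non-decreasing function $\Psi:\R\to[-\infty,\infty]$ with $\Psi(0)=0$. Put
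$$\underline c_\pm:=\inf_{\pm\theta>0}\frac{|\Psi(\theta)|}{|\theta|^\alpha},\qquad\overline c_\pm:=\sup_{\pm\theta>0}\frac{|\Psi(\theta)|}{|\theta|^\alpha}.$$

{\em Step 1: $\underline c_+$ and $\underline c_-$ are finite.} Choose $y_0$ and $d>0$ with $G(y_0-)\le\frac18$ and $G((y_0+d)-)\ge\frac78$. Let $\psi_0(y):=(y-y_0)/(4d)+\varepsilon(y-y_0)^2$ with a small $\varepsilon>0$. Then $G(y-)-\psi_0(y)$ is smaller at $y_0$ than at $y_0\pm d$. So it has an interior minimum on $[y_0-d,y_0+d]$, at which $\psi_0'>0$ and $\psi_0''>0$. Thus $\psi(t,z):=\psi_0(zt^{-H})$ touches $G_*$ from below at a point with $t=1$. If $\Psi=\infty$ on $(0,\infty)$, then Lemma \ref{lem:touch} b) with a small $\theta>0$ gives $\psi_t\ge\psi_zm$ for every $m$, which is impossible. Hence $\underline c_+<\infty$. The proof for $\underline c_-$ is symmetric.

{\em Step 2: scaling.} Let $c$ be any finite pair with $\underline c_\pm\le c_\pm\le\overline c_\pm$. Suppose $G^*-\psi$ has a local maximum at $(t_0,z_0)$, where $t_0>0$ and $\psi_z>0$. Since $G^*(\tau t,\tau^Hz)=G^*(t,z)$ for $\tau>0$, the function $\psi(\tau t,\tau^Hz)$ is a test function at $(t_0/\tau,z_0/\tau^H)$. Its ratios $\psi_t/\psi_z$ and $\psi_{zz}/\psi_z$ are those of $\psi$, multiplied by $\tau^{1-H}$ and $\tau^H$ respectively. For every non-zero $\theta>\psi_{zz}/\psi_z$, Lemma \ref{lem:touch} a) therefore gives
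$$\frac{\psi_t}{\psi_z}\le\inf_{\tau>0}\tau^{H-1}\Psi(\tau^H\theta)=
\begin{cases}\underline c_+\theta^\alpha,&\theta>0,\\-\overline c_-|\theta|^\alpha,&\theta<0.\end{cases}$$
The right-hand side is at most $\Phi^c(\theta)$. Letting $\theta\downarrow\psi_{zz}/\psi_z$, we see that $G^*$ is a subsolution of \eqref{eq:pde}. In the same way, with the supremum over $\tau$, the function $G_*$ is a supersolution. Lemma \ref{lem:expl} now shows that $G=G_c$.

{\em Step 3.} Different pairs $c$ give different functions $G_c$. By Steps 1 and 2 we must have $\underline c_\pm=\overline c_\pm<\infty$. So $\Psi=\Phi^c$, where $c$ is determined by $G$ and does not depend on the subsequence. This proves (ii).
\end{proof}

\begin{remark}
\begin{itemize}
\item[a)] The theorem gives the second term of the quantile criterion. Suppose the limit $Z$ is non-degenerate, and let $\Pop(Z\ge z_p)=p\in(0,1)$. Then the supremum of the rewards which player 1 can guarantee with probability $p$ is $nv+z_pa_n+o(a_n)$.
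\item[b)] If $c_+=c_-$, then $\omega_z^{1/\alpha}$ formally solves Trudinger's equation \cite{tr68} with $p=1+\alpha$, and $G_c$ corresponds to its well-known source solution. A game designed to approximate a doubly nonlinear parabolic equation is given in \cite{dfr26}. In our setting the game is given and the equation is a consequence.
\end{itemize}
\end{remark}

\section{Variance Game}\label{sec:var}\noindent
In this section we verify criterion (ii) for $a_n=\sqrt n$. Besides (E) we assume:
\begin{enumerate}
\item[(A5)] For each $x$, the map $(a,b)\mapsto Q(\cdot|x,a,b)$ is continuous in total variation.
\end{enumerate}
For a countable discrete state space this follows from (A4). By the Cauchy--Schwarz inequality, (A5) implies that the functions $(a,b)\mapsto Qg(x,a,b)$ with measurable $|g|\le\sqrt w$ are equicontinuous. So $U_0$ is defined for all measurable $g$ for which $g/\sqrt w$ is bounded.

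By Lemma \ref{lem:two} b), $U_0$ is a contraction with modulus $\kappa$ for the seminorm
$$\|f\|_{sp,w}:=\sup_{x,x'}\frac{f(x)-f(x')}{w(x)+w(x')},$$
as in \cite[Theorem 5.4]{br17}. Hence $U_0^n0-U_0^n0(x_0)$ converges to a solution $h$ of the Poisson equation $v+h=U_0h$, and $|h|\le C\ell$ by Theorem \ref{theo:erg} a). Put
$$D:=r(x,a,b)-v+h(X')-h(x),\qquad m_1(x,a,b):=\Eop D,\qquad m_2(x,a,b):=\Eop D^2,$$
where $X'$ has law $Q(\cdot|x,a,b)$. Then $\val m_1(x,\cdot,\cdot)=0$. Let $\mathcal M_x$ and $\mathcal V_x$ be the sets of optimal mixed actions of players 1 and 2 in this game. They are convex and compact. Define
\begin{align*}
(N_+g)(x)&:=\max_{\mu\in\mathcal M_x}\min_{\nu\in\mathcal V_x}\big(\tfrac12m_2+Qg\big)(x,\mu,\nu),\\
(N_-g)(x)&:=\min_{\mu\in\mathcal M_x}\max_{\nu\in\mathcal V_x}\big(\tfrac12m_2+Qg\big)(x,\mu,\nu).
\end{align*}
These are the Shapley operators of two games in which the players keep to risk-neutral optimal actions and compete for the variance, with opposite roles.

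\begin{theorem}\label{theo:clt}
Assume (A1)--(A5) and (E).
\begin{itemize}
\item[a)] The limits $s_\pm^2:=\lim_{k\to\infty}\frac2kN_\pm^k0(x)$ exist and do not depend on $x$. As $\pm\gamma\downarrow0$,
$$\phi(\gamma)=v+\tfrac12s_\pm^2\gamma+o(\gamma).$$
\item[b)] From every initial state, $(R_n-nv)/\sqrt n$ converges in value to the two-piece normal law $\cE(2,s_+,s_-)$.
\end{itemize}
\end{theorem}

\begin{proof}
Part b) follows from a) and Theorem \ref{theo:main}. For a) we may assume $v=0$. Fix a small $\gamma\ne0$ and write $h_n:=h_n^\gamma$. By Theorem \ref{theo:erg} b) we have $|h_{n+1}-U_0h_n|\le C|\gamma|w$, and so
$$\|h_{n+1}-h\|_{sp,w}\le\kappa\|h_n-h\|_{sp,w}+C|\gamma|.$$
Thus for $n\ge n_0(\gamma)$ we can write $h_n=h+d_n+\gamma g_n$ with $d_n:=h_n(x_0)$ and $|g_n|\le Cw$. The $d_n$ are bounded. Evaluating $h_{n+1}-U_0h_n$ at $x_0$ shows that $|d_{n+1}-d_n|\le C|\gamma|$. Hence the numbers $\lambda_n:=(\phi(\gamma)+d_{n+1}-d_n)/\gamma$ are bounded by $C$.

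The equation $U_\gamma h_n=h_{n+1}+\phi(\gamma)$ says that $\val\Eop e_\gamma(Y)=0$, where
$$Y:=r+h_n(X')-h_{n+1}(x)-\phi(\gamma)=D+\gamma\big(g_n(X')-g_{n+1}(x)-\lambda_n\big).$$
With $\tilde w:=w(x)+w(X')$ we have $|Y|+|D|\le C\ln\tilde w$ and $|Y-D|\le C|\gamma|\tilde w$. Therefore
$$|Y^2-D^2|\le|Y-D|^{1/2}(|Y|+|D|)^{3/2}\le C|\gamma|^{1/2}\tilde w,$$
and Taylor's formula gives $|e_\gamma(Y)-Y-\frac\gamma2D^2|\le C|\gamma|^{3/2}\tilde w$. For the operator
$$N_\gamma g:=\gamma^{-1}\val\big[m_1+\gamma(\tfrac12m_2+Qg)\big]$$
this means that $|N_\gamma g_n-g_{n+1}-\lambda_n|\le C|\gamma|^{1/2}w$.

Now $N_\gamma$ commutes with the addition of constants, and $|N_\gamma g-N_\gamma g'|\le\sup_{a,b}Q|g-g'|$. Iterating with \eqref{eq:drift} we obtain
$$\Big|N_\gamma^k0-k\frac{\phi(\gamma)}\gamma-\frac{d_{n+k}-d_n}\gamma\Big|\le C(1+k|\gamma|^{1/2})\,w,$$
with $C$ independent of $k$. The Ces\`aro means of $d_{n+k}-d_n$ over $n$ tend to $0$. Hence
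\begin{equation}\label{eq:Nk}
\Big|\frac1kN_\gamma^k0-\frac{\phi(\gamma)}\gamma\Big|\le C\Big(\frac1k+|\gamma|^{1/2}\Big)w.
\end{equation}

Next we recall Mills' formula \cite{mi56}. If $F_\gamma\to F$ uniformly on $\bA_x\times\bB_x$ and all these functions are continuous, then
$$\gamma^{-1}\val[m_1+\gamma F_\gamma]\to\max_{\mathcal M_x}\min_{\mathcal V_x}F\quad\text{as }\gamma\downarrow0.$$
Indeed, optimal actions $\mu_\gamma$ of the perturbed games accumulate in $\mathcal M_x$, and the left-hand side is at most $F_\gamma(\mu_\gamma,\nu)$ for every $\nu\in\mathcal V_x$. The lower bound is symmetric, and the two bounds agree by the minimax theorem. Applied to $-F_\gamma$, the formula gives the limit $\min_{\mathcal M_x}\max_{\mathcal V_x}F$ as $\gamma\uparrow0$.

For fixed $k$ the functions $N_\gamma^k0/\sqrt w$ are bounded uniformly in $\gamma$. If $N_\gamma^k0$ converges pointwise, then $QN_\gamma^k0(x,\cdot,\cdot)$ converges uniformly, by dominated convergence and equicontinuity. By induction on $k$ we get $N_\gamma^k0\to N_\pm^k0$ pointwise as $\pm\gamma\downarrow0$. By \eqref{eq:Nk}, every accumulation point of $\phi(\gamma)/\gamma$ as $\pm\gamma\downarrow0$ lies within $Cw(x)/k$ of $\frac1kN_\pm^k0(x)$. Letting $k\to\infty$ proves a).
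\end{proof}

If $s_+=s_-=0$, the limit in Theorem \ref{theo:clt} is degenerate and $\sqrt n$ is too large a scale. For finite games we now find the correct one.

\section{Finite Game}\label{sec:fin}\noindent
A finite game is {\em unichain} if every pair of deterministic stationary policies induces a Markov chain with a single recurrent class. This implies (D), since disjoint dominions yield two disjoint closed sets.

\begin{theorem}\label{theo:finite}
Assume (D).
\begin{itemize}
\item[a)] Exactly one of the following cases occurs.
\begin{itemize}
\item[(i)] $\phi$ is constant near $0$. Then the fluctuations are bounded: for some $\gamma>0$ and all $n,x$ and $t\ge0$,
$$\overline p_n(x,nv+t)\le Ce^{-\gamma t},\qquad\underline p_n(x,nv-t)\ge1-Ce^{-\gamma t}.$$
\item[(ii)] There are a rational $\alpha\ge1$ and $c_+,c_-\ge0$, not both zero, such that $\phi(\gamma)=v\pm c_\pm|\gamma|^\alpha+o(|\gamma|^\alpha)$ as $\pm\gamma\downarrow0$. Then from every initial state
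$$\frac{R_n-nv}{n^{1/(1+\alpha)}}\quad\text{converges in value to}\quad\cE\Big(1+\frac1\alpha,s_+,s_-\Big),$$
where $s_\pm=((1+\alpha)c_\pm)^{1/(1+\alpha)}$.
\end{itemize}
\item[b)] If the game is unichain, then $\phi$ is given by a convergent power series on each side of $0$. In particular $\alpha$ in (ii) is an integer.
\end{itemize}
\end{theorem}

\begin{proof}
a) We first solve the Poisson equation with a bound which is uniform in $\gamma$. The function $f:=\liminf_nh_n^\gamma$ satisfies $U_\gamma f\le f+\phi(\gamma)$. Hence $U_\gamma^kf-k\phi(\gamma)$ decreases in $k$, and it is bounded by Theorem \ref{theo:erg} a). After subtracting a constant, its limit $h$ satisfies $h(x_0)=0$, $\|h\|_\infty\le C$ and
\begin{equation}\label{eq:poisson}
\val\sum_{y\in\EE}Q(y|x,a,b)\,e_\gamma\big(r(x,a,b)+h(y)-h(x)-\varphi\big)=0,\qquad x\in\EE,
\end{equation}
with $\varphi=\phi(\gamma)$. Conversely, \eqref{eq:poisson} forces $\varphi=\phi(\gamma)$.

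The function $e_\gamma(y)$ is analytic in $(\gamma,y)$, and $\val$ is semialgebraic. So the solutions $(\gamma,\varphi,h)$ within the above bounds form a globally subanalytic set. Such a set has a globally subanalytic selection $\gamma\mapsto(\phi(\gamma),h(\gamma))$. A bounded globally subanalytic function of one variable has a convergent Puiseux series on each side of $0$. For these facts see \cite{dm96}, and for their use in stochastic games see \cite{bk76,bgv15}.

If both series of $\phi-v$ vanish, we are in case (i). The tail bounds then follow from Theorem \ref{theo:erg} a) and Markov's inequality, used with $\gamma$ and $-\gamma$. Otherwise let $\alpha$ be the smallest exponent which appears in one of the two series. Then $\alpha\ge1$ by Theorem \ref{theo:erg} b), and $c_\pm\ge0$ since $\phi$ is monotone. Now apply Theorem \ref{theo:main} with $a_n=n^{1/(1+\alpha)}$.

b) Let $(\varphi',h')$ range over a bounded set with $h'(x_0)=0$. We claim that, uniformly in small $\gamma$,
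\begin{equation}\label{eq:error}
\|\varphi'+h'-U_\gamma h'\|_\infty\asymp|\varphi'-\phi(\gamma)|+\|h'-h(\gamma)\|_\infty,
\end{equation}
where $\asymp$ means that each side is at most a constant times the other.

Write $h=h(\gamma)$ and fix $x,\mu,\nu$. By the mean value theorem, $\rho_\gamma(r+h'(X'))-\rho_\gamma(r+h(X'))$ is the integral of $h'-h$ with respect to an exponentially tilted law of $X'$. The tilting density is bounded below, and $\mu(a)\nu(b)\ge1/(|\bA||\bB|)$ for some $(a,b)$. So this law dominates $2\delta Q(\cdot|x,a,b)$, where $\delta>0$ is a constant. Using optimal actions for $h$ and for $h'$, we see that $U_\gamma h'(x)-U_\gamma h(x)$ lies between two such integrals, and hence is a convex combination of them. Thus
$$U_\gamma h'-U_\gamma h=P(h'-h),$$
where $P$ is a stochastic matrix which dominates $\delta$ times the transition matrix of some deterministic stationary pair. These matrices $P$ form a compact set, and each of them has a single recurrent class. Therefore the linear maps $(d,g)\mapsto d+g-Pg$ are injective on $\R\times\{g:g(x_0)=0\}$, with uniformly bounded inverses. Taking $d=\varphi'-\phi(\gamma)$ and $g=h'-h$ gives \eqref{eq:error}.

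Suppose the Puiseux series of $(\phi,h)$ for $\gamma>0$ contains a non-integer exponent, and let $\vartheta$ be the smallest one. Let $(\varphi'(\gamma),h'(\gamma))$ be the polynomial formed by the terms of order less than $\vartheta$. Let $\Delta_x(\gamma)$ be the left-hand side of \eqref{eq:poisson} at $(\varphi',h')$. Then $\Delta_x=e_\gamma(U_\gamma h'(x)-h'(x)-\varphi')$, so \eqref{eq:error} gives $\max_x|\Delta_x(\gamma)|\asymp\gamma^\vartheta$.

On the other hand, $\Delta_x(\gamma)$ is the value of a matrix game whose entries are analytic at $\gamma=0$. By the theorem of Shapley and Snow \cite{ss50}, the value of a matrix game is the determinant of some square submatrix divided by the non-zero sum of its cofactors. Choose a sequence $\gamma_j\downarrow0$ along which these submatrices do not change. Along it each $\Delta_x$ agrees with a function which is meromorphic at $0$, and so it vanishes or has integer order. This contradicts $\vartheta\notin\N$. The case $\gamma<0$ is the same.
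\end{proof}

The following examples show that all these cases are needed. Adding a constant makes their rewards non-negative and does not change $\phi-v$.

\begin{example}\label{ex:matrix}
Every integer $\alpha=k\ge1$ occurs in a game with one state, in which the only randomness comes from the players. Player 1 chooses $(i,\epsilon)\in\{0,\ldots,k\}\times\{-1,1\}$ and player 2 chooses $(j,\epsilon')\in\{1,\ldots,k\}\times\{-1,1\}$. The reward is
$$r=\epsilon\epsilon'\ \text{ if }i=j,\qquad r=-1\ \text{ if }i=j+1,\qquad r=0\ \text{ otherwise}.$$
Here $e_\gamma(\phi(\gamma))=\val e_\gamma(r)$. Either player can make $\epsilon\epsilon'$ a fair coin. So we may replace $e_\gamma(r)$ by the matrix which consists of a zero row and the $k\times k$ block $B=\xi I-\zeta J$. Here $J$ has ones on the subdiagonal and zeros elsewhere, and
$$\xi=\frac{\cosh\gamma-1}\gamma,\qquad\zeta=\frac{1-e^{-\gamma}}\gamma.$$
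For $\gamma\le0$ no entry is positive, and $\phi(\gamma)=0$. For $\gamma>0$ the matrix $B^{-1}=\sum_{d<k}\zeta^d\xi^{-d-1}J^d$ is non-negative. Its normalized column sums and row sums are equalizing strategies, and hence
\begin{equation}\label{eq:bidiag}
e_\gamma(\phi(\gamma))=\Big(\sum_{d=0}^{k-1}(k-d)\,\zeta^d\xi^{-d-1}\Big)^{-1}\sim\Big(\frac\gamma2\Big)^k\quad\text{as }\gamma\downarrow0.
\end{equation}
Thus $\alpha=k$, $c_+=2^{-k}$ and $c_-=0$. For $k=2$ the scale is $n^{1/3}$, and the limit density is proportional to $\exp\big(-4z^{3/2}/(3\sqrt3)\big)$ on $z>0$.

Multiplying the reward by $s>0$ multiplies $c_\pm$ by $s^{1+\alpha}$. Exchanging the players and the sign of the reward exchanges $c_+$ and $c_-$. If two games are played side by side, with independent transitions and added rewards, then their functions $\phi$ add, because each player can use the product of the optimal mixed actions. Consequently every law $\cE(1+\frac1k,s_+,s_-)$ is the limit of some repeated matrix game on the scale $n^{1/(k+1)}$.
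\end{example}

\begin{example}
Theorem \ref{theo:finite} b) fails under (D) alone. Take two states, each carrying the game of Example \ref{ex:matrix} with $k=2$. The state stays fixed, with three exceptions. In state 1 the case $i=j$ gives reward $0$ and leads to state 2. In state 2 the case $(i,j)=(2,1)$ gives reward $0$ and leads to state 1. In state 2 player 1 also has an extra action which gives reward $-1$ and leads to state 1. The only dominion of player 2 is $\EE$, so (D) holds.

Let $\gamma>0$ and $d=h(2)-h(1)>0$. By the formula in \eqref{eq:bidiag}, the Poisson equation reads
$$e_\gamma(\phi(\gamma))=\frac{e_\gamma(d)^2}{2e_\gamma(d)+\zeta}=\frac{\xi^2}{2\xi-e_\gamma(-d)}.$$
For small $\gamma$ there is a solution $d\in(0,1)$ by the intermediate value theorem. It tends to $0$ and satisfies $d^2(2\xi+d)\sim\xi^2$. Hence $d\sim\xi^{2/3}$ and $\phi(\gamma)\sim(\gamma/2)^{4/3}$. In particular $v=0$. For $\gamma<0$ we have $\phi(\gamma)=0$, since $i=0$ guarantees $0$ and $\phi$ is monotone. The fluctuations are of order $n^{3/7}$.
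\end{example}

\begin{example}
With compact action sets every real $\alpha>1$ occurs. Let $\EE=\{-1,0,1\}$ and $\bA=[0,1]$, let player 2 have one action, and let $r(x,a)=x-a^p$ with $p>1$. The next state is $1$ or $-1$ with probability $a/4$ each, and $0$ otherwise. Then (E) holds with $W\equiv0$. The function $h(x)=x$ solves the Poisson equation with
$$\phi(\gamma)=\max_{a\in[0,1]}\Big\{\frac1\gamma\ln\Big(1+\frac a2(\cosh\gamma-1)\Big)-a^p\Big\},\qquad\gamma\neq0.$$
This is $0$ for $\gamma<0$, and it is asymptotic to $(p-1)(\gamma/(4p))^{p/(p-1)}$ as $\gamma\downarrow0$. So $\alpha=p/(p-1)$. The operations in Example \ref{ex:matrix} preserve (E) with $W\equiv0$ and give every pair $(c_+,c_-)$. Together with the case $k=1$ of that example, this shows that the non-degenerate limits in Theorem \ref{theo:main} are exactly the laws $\cE(q,s_+,s_-)$ with $1<q\le2$ and $s_++s_->0$.
\end{example}

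\begin{thebibliography}{99}

\bibitem{agh20} M. Akian, S. Gaubert and A. Hochart. A game theory approach to the existence and uniqueness of nonlinear Perron--Frobenius eigenvectors. {\em Discrete Contin. Dyn. Syst.} 40 (2020), 207--231.

\bibitem{bs91} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. {\em Asymptotic Anal.} 4 (1991), 271--283.

\bibitem{bg14} A. Basu and M. K. Ghosh. Zero-sum risk-sensitive stochastic games on a countable state space. {\em Stochastic Process. Appl.} 124 (2014), 961--983.

\bibitem{br14} N. B\"auerle and U. Rieder. More risk-sensitive Markov decision processes. {\em Math. Oper. Res.} 39 (2014), 105--120.

\bibitem{br17} N. B\"auerle and U. Rieder. Zero-sum risk-sensitive stochastic games. {\em Stochastic Process. Appl.} 127 (2017), 622--642. arXiv:1604.01896.

\bibitem{bk76} T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. {\em Math. Oper. Res.} 1 (1976), 197--208.

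\bibitem{bgt87} N. H. Bingham, C. M. Goldie and J. L. Teugels. {\em Regular Variation}. Cambridge University Press, 1987.

\bibitem{bgv15} J. Bolte, S. Gaubert and G. Vigeral. Definable zero-sum stochastic games. {\em Math. Oper. Res.} 40 (2015), 171--191.

\bibitem{cez23} Z. Chen, L. G. Epstein and G. Zhang. A central limit theorem, loss aversion and multi-armed bandits. {\em J. Econom. Theory} 209 (2023). arXiv:2106.05472.

\bibitem{cil92} M. G. Crandall, H. Ishii and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. {\em Bull. Amer. Math. Soc.} 27 (1992), 1--67.

\bibitem{dfr26} F. del Teso, C. Fuertes-Moran and J. D. Rossi. A game-theoretical interpretation for a doubly nonlinear parabolic equation. arXiv:2604.11592.

\bibitem{dga15} P. Delgosha, A. Gohari and M. Akbarpour. High probability guarantees in repeated games: theory and applications in information theory. arXiv:1509.08571.

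\bibitem{dm96} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. {\em Duke Math. J.} 84 (1996), 497--540.

\bibitem{ev89} L. C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. {\em Proc. Roy. Soc. Edinburgh Sect. A} 111 (1989), 359--375.

\bibitem{ggpp23} M. K. Ghosh, S. Golui, C. Pal and S. Pradhan. Discrete-time zero-sum games for Markov chains with risk-sensitive average cost criterion. arXiv:2201.03790.

\bibitem{hm11} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011, 109--117.

\bibitem{ma74} P. Mandl. Estimation and control in Markov chains. {\em Adv. Appl. Probab.} 6 (1974), 40--60.

\bibitem{mc83} J. M. McNamara. Optimal control of the diffusion coefficient of a simple diffusion process. {\em Math. Oper. Res.} 8 (1983), 373--380.

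\bibitem{mn81} J.-F. Mertens and A. Neyman. Stochastic games. {\em Internat. J. Game Theory} 10 (1981), 53--66.

\bibitem{mi56} H. D. Mills. Marginal values of matrix games and linear programs. In {\em Linear Inequalities and Related Systems}, Princeton University Press, 1956, 183--193.

\bibitem{pe19} S. Peng. {\em Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem{pyy18} S. Peng, S. Yang and J. Yao. Improving Value-at-Risk prediction under model uncertainty. arXiv:1805.03890.

\bibitem{pr64} J. W. Pratt. Risk aversion in the small and in the large. {\em Econometrica} 32 (1964), 122--136.

\bibitem{ro15} D. B. Rokhlin. Central limit theorem under uncertain linear transformations. {\em Statist. Probab. Lett.} 107 (2015), 191--198.

\bibitem{ss50} L. S. Shapley and R. N. Snow. Basic solutions of discrete games. In {\em Contributions to the Theory of Games I}, Princeton University Press, 1950, 27--35.

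\bibitem{tr68} N. S. Trudinger. Pointwise estimates and quasilinear parabolic equations. {\em Comm. Pure Appl. Math.} 21 (1968), 205--226.

\end{thebibliography}

\end{document}
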